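# When Can the Order of a Markov Decision Process Be Determined?

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a Markov decision process tells a reinforcement learning method how much history to keep. For continuous states, consistent order estimators have been obtained by assuming that certain regression functions are smooth or can be estimated at a given rate. We determine in which directions such regularity is needed. Let the transition density depend in an arbitrary bounded measurable way on a space $V$ of linear combinations of current and lagged states. Let the policy do so on a space $W$, and let both be mildly regular in the remaining directions. We prove that an algebraic condition on $(V,W)$ selects one of three regimes. In the first, the order has a strongly consistent estimator. In the second, it has no consistent estimator, but it can be bounded from above, and we compute the smallest possible overshoot. In the third, every estimator that avoids underestimation is unbounded at some process of finite order. One explicit estimator attains both positive results, with no knowledge of $V$ or $W$, no bound on the order, and no mixing rate. With a suitable ridge, it is also consistent wherever any given omnibus estimator is.

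## 1 Introduction

Most of reinforcement learning is built on the Markov decision process (MDP), in which the latest state and action determine the law of the next state (Puterman, 1994). Recorded states often lack this property. The usual repair is to stack the last $k$ state-action pairs into a new state. A window that is too short invalidates the Bellman equation, and one that is too long raises the dimension of every later estimation problem. The shortest valid window is the order $k_0$ of the process.

For discrete states, the order can always be learned. Csiszár and Shields (2000) proved the consistency of BIC on a finite alphabet, and Morvai and Weiss (2005) treated all stationary ergodic processes on a countable alphabet. For continuous states, Auestad and Tjøstheim (1990) and Cheng and Tong (1992) selected the order of a smooth autoregression. Chen and Hong (2012), Shi et al. (2020) and Zhou et al. (2023) tested the Markov property through estimated conditional characteristic functions. Ye, Zhu and Zhu (2024), whose paper is our starting point, asked for a consistent estimator of the order of an MDP. Their result assumes a known upper bound on the order and geometric ergodicity. It also assumes that conditional characteristic functions can be estimated from $n$ observations with mean squared error $o_p(1/\log n)$.

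Work on conditional independence suggests that some assumption of the last kind is necessary. For independent observations, Shah and Peters (2020) ruled out nontrivial tests with uniform level. Boeken et al. (2026) ruled out consistent finite-precision tests, and Sutherland (2026) ruled out all pointwise consistent tests. Positive results assume that a conditional law is smooth or equicontinuous in the conditioning variable (Neykov et al., 2021; Györfi et al., 2023; Boeken et al., 2026). These results do not locate the boundary for an MDP. There, each state enters several transitions and several decisions, and both the transition law and the policy may be irregular. Nor do they say whether one can find a bounded valid window when the exact order is out of reach.

We answer both questions for every model defined by directional regularity. Let $V$ and $W$ be the spaces of linear indices on which the transition density and the policy may depend roughly, and let $z$ be the lag operator. We prove that the order is consistently estimable if and only if

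$$V\cap\sum_{j\ge1}z^j(V+W)=\{0\}.$$

In words, no rough index of the current transition may be a combination of rough indices used earlier. When this fails, a second algebraic condition decides whether a bounded valid window can still be found. The consistent regime contains models in which both the forward and the backward conditional law involve an arbitrary measurable function, so it is not covered by the smoothness conditions above.

Several ingredients of the proofs come from elsewhere. Our lower bound follows the scheme of fast oscillation and diagonalization in Sutherland (2026), which builds on the idea of Shah and Peters (2020) of hiding dependence in fine digits. Our upper bound is a quantitative form of compensated compactness: oscillations in transversal directions do not correlate (Murat, 1978; Tartar, 1979). We combine this with an energy increment argument (see Tao, 2006). The use of compactness to study consistent decisions follows Dembo and Peres (1994).

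Section 2 defines the models and states the lower bound. Section 3 constructs the estimator and completes the classification. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Regularity and the Markov Assumption

### 2.1 The Markov Assumption

Let $X_t=(S_t,A_t)$, $t\in\mathbb Z$, where $S_t\in\mathbb R^p$ and $A_t$ lies in a finite set $\mathbb A$ with at least two elements. We omit rewards, which are functions of states and actions. Write $X_u^t=(X_u,\dots,X_t)$ and $\mathcal F_t=\sigma(X_u:u\le t)$. We observe $X_1^T$. The order of the law $P$ of the process is

$$k_0=\min\{k\ge1:\ S_0\perp\mathcal F_{-1}\mid X_{-k}^{-1}\}.$$

Throughout, $\min\emptyset=\infty$. Let $\mathcal U$ be the class of laws satisfying the following two assumptions.

* **(A1)** The process is stationary and ergodic, and $\mathrm E|S_0|^{\epsilon_0}<\infty$ for some $\epsilon_0>0$.
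* **(A2)** For some $M<\infty$, $\Pr(S_0\in D\mid\mathcal F_{-1})\le M\,\mathrm{Leb}(D)$ almost surely for every Borel set $D$.

The next assumption describes an MDP of finite order.

* **(A3)** The order is finite, and the transition density $q(S_t\mid X_{t-k_0}^{t-1})$ is bounded. For some finite $\kappa\ge0$, the law of $A_t$ given $S_t$ and $\mathcal F_{t-1}$ is a policy $\pi(A_t\mid S_t,X_{t-\kappa}^{t-1})$.

None of $\epsilon_0$, $M$, $q$, $\pi$ and $\kappa$ is known.

An estimator $\tilde k_T\in\{1,2,\dots,\infty\}$ is a Borel function of $X_1^T$ and of an independent random variable. It is *consistent* at $P$ if $\tilde k_T\to k_0$ in probability, and *strongly consistent* if the convergence is almost sure. It is *omnibus* on a class if $P(\tilde k_T\le k)\to0$ for every $P$ in the class and every integer $k<k_0$. Thus an omnibus estimator avoids invalid windows, though it may return windows that are too long.

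### 2.2 Rough Directions and Their Three Types

Let $\mathcal H$ be the space of polynomials $v=\sum_jv_jz^j$ with coefficients in $\mathbb R^p$, with inner product $\sum_jv_j^\top h_j$. An element $v\in\mathcal H$ represents the linear index

$$v[t]=\sum_jv_j^\top S_{t-j},$$

so that multiplication by $z$ delays an index by one step. An element $h\in\mathcal H$ also represents a direction, in which the state at lag $j$ moves by $h_j$.

Let $f(s,a)$ be a bounded function of the states $s=(s_0,\dots,s_{m-1})$ at finitely many lags and of finitely many actions $a$. We call $f$ *regular in the direction $h$* if, for some $C>0$,

$$\int_{[-r,r]^{pm}}|f(s+\theta h,a)-f(s,a)|\,ds\le\frac{Cr^C}{\{\log(1/|\theta|)\}^{1/C}}\tag{1}$$

for all $a$, all $r\ge1$ and all $0<|\theta|\le1/2$. This is a weak requirement. Bounded Hölder functions of any exponent satisfy it, and so do indicators of half-spaces.

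For linear subspaces $V,W\subset\mathcal H$, let $\mathcal M(V,W)$ be the class of laws satisfying (A1)–(A3) and the following assumption.

* **(A4)** Some version of $q$ is regular in every direction of $V^\perp$, and some version of $\pi$ is regular in every direction of $W^\perp$.

Nothing is assumed about the dependence of $q$ on the indices in $V$, or of $\pi$ on those in $W$. The smallest class is $\mathcal M(0,0)$. The largest, $\mathcal M(\mathcal H,\mathcal H)$, contains every law satisfying (A1)–(A3).

Call a subspace $U$ *free* if the sum $U+zU+z^2U+\cdots$ is direct. Equivalently, a basis of $U$ is linearly independent over the polynomial ring $\mathbb R[z]$. We say that $(V,W)$ has

* **type I** if $V\cap\sum_{j\ge1}z^j(V+W)=\{0\}$;
* **type II, with delay $d\ge1$,** if $V\cap z^dW\ne\{0\}$ and $V+z^dW$ is free;
* **type III** otherwise.

Types I and II exclude each other, and freeness makes the delay unique.

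**Theorem 1.** *Let $(V,W)$ have type II or III, and let $\tilde k_T$ be omnibus on $\mathcal M(0,0)$. For every sufficiently large $k$, there are a law $P\in\mathcal M(V,W)$ of order $k$ and sample sizes $T_m\to\infty$ such that*

$$P(\tilde k_{T_m}\ge k+d_m)\to1,$$

*where $d_m=d$ in type II and $d_m\to\infty$ in type III. Under $P$ the process is uniformly ergodic, $q$ and $\pi$ are continuous, and the policy uses only $S_{t-k},\dots,S_t$. If all elements of $V$ and $W$ have degree at most $k_1$, then every $k\ge\max(k_1,1)$ is allowed.*

**Remark 2.** The simplest case is $p=1$, $V=\mathrm{span}(1,z)$ and $W=0$. One transition writes information into a fast oscillation of $S_t$, and the next transition reads it. Repeating this lets a first-order chain imitate smooth chains of arbitrarily high order. Hence every omnibus estimator diverges, along a subsequence, at some first-order chain with a continuous transition density. In particular, the theorem of Morvai and Weiss (2005) does not extend to real states.

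## 3 Signal Function and Statistic for Order Determination

Like Ye, Zhu and Zhu (2024), we measure violations of the Markov assumption through conditional characteristic functions. Let $\varphi(s)$ be the function $\mu\mapsto\exp(\mathrm i\mu^\top s)$ in $\mathbb H=L^2(\mathcal N(0,I_p))$, regarded as a real Hilbert space. Then $\|\varphi(s)\|=1$ and $\|\varphi(s)-\varphi(s')\|\le|s-s'|$. Put $Y_t=\varphi(S_t)$ and define the signal function $R^{(k)}$ by

$$\mathcal E^{(k)}=\mathrm E\big\|Y_0-\mathrm E[Y_0\mid X_{-k}^{-1}]\big\|^2,\qquad R^{(k)}=\mathcal E^{(k)}-\mathcal E^{(\infty)}.$$

We have $R^{(k)}=\mathrm E\|\mathrm E[Y_0\mid\mathcal F_{-1}]-\mathrm E[Y_0\mid X_{-k}^{-1}]\|^2$. Since characteristic functions are continuous and determine laws, $R^{(k)}=0$ exactly when $k\ge k_0$.

At *level* $l$, divide $[-l,l)^p$ into dyadic cubes of side $2^{-l}$, and treat its complement as one more cell. Let $[X_u^t]_l$ record the cells of the states and the exact actions. Set $n_l=2^{l^3}$ and $\mathcal T_l=\{n_l+1,\dots,2n_l\}$. For $k\le l$, let

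$$\hat{\mathcal E}_l^{(k)}=\min_f\frac1{n_l}\sum_{t\in\mathcal T_l}\big\|Y_t-f([X_{t-k}^{t-1}]_l)\big\|^2
=1-\frac1{n_l}\sum_{\mathcal J}\frac1{|\mathcal J|}\sum_{t,u\in\mathcal J}e^{-|S_t-S_u|^2/2}.$$

Here $\mathcal J$ runs over the groups of times in $\mathcal T_l$ that share a value of $[X_{t-k}^{t-1}]_l$. Define

$$\hat\Gamma_l^{(k)}=\hat{\mathcal E}_l^{(k)}-\hat{\mathcal E}_l^{(l)}\ge0,\qquad
\Pi_T^{(k)}=\min\Big\{\hat\Gamma_l^{(k)}+\frac1l:\ l>k,\ 2n_l\le T\Big\}.$$

Given a positive ridge $c_T\to0$, our estimator is

$$\hat k_T=\min\{k\ge1:\ \Pi_T^{(k)}\le c_T\}.\tag{2}$$

We minimize over levels because a rough kernel may oscillate at the scale of any one partition. It cannot oscillate substantially at all scales.

**Theorem 3.** *Let $P\in\mathcal U$. Almost surely, for every $k$, we have $\hat\Gamma_l^{(k)}\to R^{(k)}$, and $\Pi_T^{(k)}$ decreases to a limit that is zero if and only if $k\ge k_0$. Consequently $\liminf_T\hat k_T\ge k_0$ almost surely, for every ridge.*

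The next theorem controls overestimation and matches Theorem 1.

**Theorem 4.** *Take $c_T=1/\log\log T$, and let $P\in\mathcal M(V,W)$. Almost surely, for all large $T$:*

1. *$\hat k_T=k_0$ if $(V,W)$ has type I;*
2. *$k_0\le\hat k_T\le\max(k_0,\kappa+d)$ if $(V,W)$ has type II with delay $d$.*

Theorems 1 and 4 together give our main result.

**Corollary 5.** *For all subspaces $V,W\subset\mathcal H$, the following hold.*

1. *An estimator that is consistent on $\mathcal M(V,W)$ exists if and only if the type is I.*
2. *An estimator that is omnibus on $\mathcal M(V,W)$, and is $O_p(1)$ at each of its laws, exists if and only if the type is I or II.*
3. *In type II, the smallest overshoot $\tilde k_T-k_0$ that an omnibus estimator can asymptotically guarantee, over the laws with $\kappa\le k_0$, is exactly $d$.*

The negative statements apply to estimators that know $V$ and $W$. The positive ones are attained by (2), which does not.

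One could impose other assumptions, such as a sparse or compositional kernel, and design an estimator for them. The last theorem shows that, among omnibus estimators, this gains nothing in consistency over a change of ridge.

**Theorem 6.** *Let $\tilde k_T$ be omnibus on $\mathcal U$. There is a deterministic ridge $c_T\to0$ for which (2) is consistent at every $P\in\mathcal U$ where $\tilde k_T$ is consistent, and strongly consistent at every $P\in\mathcal U$ where $\tilde k_T$ is strongly consistent.*

## 4 Examples

Assumption (A1) is in force throughout this section.

**Model 1: rough lags.** Let $V$ consist of all indices supported on a set $J$ of lags, and $W$ of all indices supported on a set $J'$. Lag $0$ is the new state for $q$ and the current state for $\pi$. The definitions give the following table.

| Rough lags of $q$ | Rough lags of $\pi$ | Type | Best possible conclusion |
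|---|---|---|---|
| none | any | I | exact order |
| $\{j\}$ | none below $j$ | I | exact order |
| $\{j\}$ | $\{i\}$ with $i<j$ | II | overshoot $j-i$ when $\kappa\le k_0$ |
| $\{j\}$ | two or more, one below $j$ | III | no bounded window |
| two or more | any | III | no bounded window |

The first row contains Model 1 of Ye, Zhu and Zhu (2024), which has Gaussian transitions and a threshold policy.

For the second row, take a bounded Lipschitz density $\rho$ and a Lipschitz function $\chi$ with $|\chi|\le1$ and $\int\chi\rho=0$. For any Borel $f$ with $|f|\le1/2$, let

$$q=\rho(S_t)\{1+\chi(S_t)f(S_{t-1})\chi(S_{t-2})\}.$$

Given $(S_{t-2},S_{t-1})$, the density of $S_{t-3}$ is $\rho(S_{t-3})\{1+\chi(S_{t-3})f(S_{t-2})\chi(S_{t-1})\}$. Thus both the forward and the backward law contain the arbitrary function $f$, and (2) is still strongly consistent.

**Model 2: rough indices and a regular policy.** If $W=0$, the type is I when $V$ is free and III otherwise. For $p=1$, every one-dimensional $V$ is free and no larger $V$ is. The transition density may therefore be arbitrary along one unknown linear index of any number of lags. Two linearly independent indices, even known ones, rule out a bounded window.

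**Model 3: an arbitrary policy.** If $W=\mathcal H$, the type is I when every nonzero index in $V$ involves the new state, and III otherwise. The first case includes

$$S_t=\sum_{j=1}^{k_0}\Phi_jS_{t-j}+b(A_{t-1})+\varepsilon_t$$

with an arbitrary bounded noise density.

**Model 4: arbitrary one-step dynamics.** Let

$$S_t=f(S_{t-1},A_{t-1})+g(X_{t-k_0}^{t-1})+\varepsilon_t,$$

where $f$ is any Borel function, and $g$ and the noise density are Lipschitz. Let the policy be any Borel function of the current state. This law belongs to the third row of the table with $d=1$ and $\kappa=0$, so Theorem 4 gives the exact order. The overshoot in that row arises only when the policy has a long enough memory.

## 5 Discussion

Whether the order of an MDP can be determined depends on the linear relations among the rough directions of its transitions and its policy. The policy matters even though the order is a property of the transitions, because a decision can record fine digits of a state that a later transition reads.

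The results are asymptotic. The estimator (2) refines its partitions very slowly and is designed to establish the boundary; we make no claim about its performance in small samples. We also assume bounded transition densities and finitely many actions, which Ye, Zhu and Zhu (2024) do not. Optimal detection rates in type I, and the classification for nonlinear indices, remain open.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 1

**Step 1: resonances.** A *slot* $i$ has a lag $j(i)\ge0$ and is either a state slot or an action slot. A *relation* is a finite nonempty set $I$ of slots, called its support, with nonzero indices $u_i$ such that

$$\sum_{i\in I}z^{j(i)}u_i=0.$$

We require $u_i\in V$ for state slots and $u_i\in W$ for action slots. Relations are added slot by slot, and are shifted by adding a constant to all lags. A relation is *rigid* if the only $\sigma\in\{-1,0,1\}^I$ with $\sum_i\sigma_iz^{j(i)}u_i=0$ are the constant ones. A *resonance* is a rigid relation that contains the state slot at lag $0$ but not the action slot at lag $0$. Its largest lag, which is at least $1$, is its *span*.

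**Lemma 7.** *In type II there is a resonance of span $d$. In type III there are resonances of arbitrarily large span whose indices $u_i$ have uniformly bounded degree.*

*Proof.* In type II, an identity $v-z^dw=0$ with $0\ne v\in V$ and $w\in W$ is a resonance. For type III we use two facts.

*Decomposition.* Every relation is a sum of rigid relations supported inside its support. Indeed, suppose that $\sum_i\sigma_iz^{j(i)}u_i=0$ and $\sigma_{i_1}\ne\sigma_{i_2}$. Then $((\sigma_i-\sigma_{i_1})u_i)_i$ and $((\sigma_i-\sigma_{i_2})u_i)_i$ are relations with smaller supports. Their difference is a nonzero multiple of $(u_i)_i$, and induction applies.

*Gluing.* Suppose that the supports of finitely many rigid relations have a connected intersection graph. Then some linear combination of these relations is rigid and is supported on the whole union. To see this, take a nonconstant $\sigma$ with values in $\{-1,0,1\}$ on the union. It is nonconstant on one of the supports, so the $\sigma$-weighted sum of that relation is nonzero. The coefficient vectors whose combination has zero $\sigma$-weighted sum therefore form a proper subspace. Choose coefficients outside these finitely many subspaces. Taking $\sigma$ to be the indicator of a slot shows that no index vanishes.

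Since type I fails, some relation contains the state slot at lag $0$ and no other slot at that lag. By decomposition there is a resonance $\mathfrak r$. If $\mathfrak r$ has two slots of the same kind, at distance $e\ge1$, glue its shifts by $0,e,\dots,ne$. This gives a resonance of span at least $ne$.

Otherwise $\mathfrak r$ consists of the state slot at lag $0$ and one action slot at a lag $d\ge1$. Thus $V\cap z^dW\neq\{0\}$. Since type II fails, $V+z^dW$ is not free, so

$$\sum_jz^j(v_j+z^dw_j)=0$$

for some $v_j\in V$ and $w_j\in W$, with at least one bracket nonzero. Call the state slot at lag $j$ and the action slot at lag $j+d$ the $j$th *pair*. Decompose the displayed relation. If every rigid summand were supported in a single pair, every bracket would vanish. So some rigid relation $\mathfrak s$ meets two pairs, at a distance $e\ge1$.

Glue the shifts of $\mathfrak s$ by $0,e,\dots,ne$, together with the shift of $\mathfrak r$ onto each pair that they meet. The intersection graph is connected, and the union of the supports is a union of whole pairs. Its smallest lag is therefore occupied by a state slot only. Shifting that lag to $0$ gives a resonance of span at least $ne$.

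In both cases, all indices lie in a finite-dimensional space that does not depend on $n$. ∎

Fix resonances of spans $d_m$, as in the theorem, and any $k\ge1$ that bounds the degrees of their indices.

**Step 2: imitating a higher order.** Let $\rho$ be a smooth, compactly supported density that equals a positive constant on a ball $B$. We use processes with

$$q=\rho(S_t)(1+\alpha_t),\qquad\pi=|\mathbb A|^{-1}(1+\beta_t),\qquad|\alpha_t|,|\beta_t|\le1/2,\tag{3}$$

where $\alpha_t$ and $\beta_t$ have finite memory. Each step dominates one quarter of the reference law $\rho\otimes\mathrm{Unif}(\mathbb A)$. By Doeblin's coupling, such a process has a unique stationary law and forgets its initial history geometrically fast in total variation. The constants depend only on the memory. The stationary finite-dimensional laws are equivalent to products of the reference law.

Take a resonance with support $I$ and span $d$. Choose disjoint open balls $B_0,\dots,B_{d+k}\subset B$ and smooth functions $b_j\ge0$ with $\{b_j>0\}=B_j$. For a slot $i$ at lag $j$, define $\chi_i$ as follows.

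* For an action slot, $\chi_i(s,a)=b_j(s)\eta(a)$, where $\eta\ne0$ and $\sum_a\eta(a)=0$.
* For a state slot, $\chi_i(s)=b(s)-b(s-y)$, where $b\neq0$ is smooth, $y\ne0$, and both terms are supported in $B_j$. We choose $y$ so that $u_{i,0}^\top y\in2\pi\mathbb Q$, where $u_{i,0}$ is the constant coefficient of $u_i$.

Let the frequency $\lambda$ run over the positive multiples of a common denominator of these rational numbers. Then, for state slots,

$$\int\chi_i(s)\,ds=0,\qquad\int\chi_i(s)\cos(\lambda u_{i,0}^\top s+\theta)\,ds=0\quad\text{for all }\theta.\tag{4}$$

For small $\epsilon>0$, put

$$\psi_{i,t}=\epsilon\,\chi_i(X_t)\prod_{e=1}^kb_{j(i)+e}(S_{t-e}),\qquad
\omega_{i,t}=\psi_{i,t}\cos(\lambda u_i[t]),\qquad
\Psi_t=2^{1-|I|}\prod_{i\in I}\psi_{i,t-j(i)}.$$

Start from a background process of the form (3), with memory at most $k$, whose $\alpha_t$ and $\beta_t$ vanish when $S_t\in\bigcup_jB_j$. Define two stationary laws.

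* $P^\lambda$ adds the $\omega_{i,t}$ of the state slots to $\alpha_t$, and those of the action slots to $\beta_t$.
* $P^\infty$ adds $\Psi_t$ to $\alpha_t$ and leaves $\beta_t$ unchanged.

Both are properly normalized by (4) and the choice of $\eta$. For $P^\infty$ we use that the state slot is the only slot at lag $0$.

The law $P^\lambda$ has order exactly $k$, as the factor $b_k(S_{t-k})$ shows on $\{S_t\in B_0\}$. The function $\Psi_t$ is a product of nonzero continuous functions of the separate variables $S_t,X_{t-1},\dots,X_{t-d-k}$. It vanishes when $S_{t-d-k}\notin B_{d+k}$. Hence $P^\infty$ has order exactly $k+d$.

**Lemma 8.** *For every $T$ and every bounded Borel $f$, $\mathrm E_{P^\lambda}f(X_1^T)\to\mathrm E_{P^\infty}f(X_1^T)$ as $\lambda\to\infty$.*

*Proof.* The initial history is forgotten uniformly in $\lambda$. It therefore suffices to prove the claim, for every $T$, for processes started at time $1$ from a fixed history whose states lie outside $B$.

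At each time, at most one of the terms of $\alpha_t$, counting the background as one term, is nonzero. The same holds for $\beta_t$. So the density of $X_1^T$ relative to the background is

$$\prod_{t=1}^T\prod_{i\in I}(1+\omega_{i,t})
=\sum_{\sigma}\Big(\prod_{(i,t):\,\sigma_{i,t}\ne0}\frac{\psi_{i,t}}2\Big)\exp\Big(\mathrm i\lambda\sum_{i,t}\sigma_{i,t}u_i[t]\Big),\tag{5}$$

where each $\sigma_{i,t}\in\{-1,0,1\}$. Set $\sigma_{i,t}=0$ for $t\notin[1,T]$.

Call $\tau=t+j(i)$ the *anchor* of $(i,t)$, and $[t-k,t]$ its *window*. If $\psi_{i,t}\ne0$, then $S_{t'}\in B_{\tau-t'}$ for every $t'$ in the window. Consider a term of (5) whose amplitude is not identically zero. All its windows lie in $[1,T]$, and windows with different anchors are disjoint.

The index $u_i[t]$ involves only states in its window. Thus the phase of the term is the zero linear form if and only if the contribution of each anchor is zero. By rigidity, this means that $i\mapsto\sigma_{i,\tau-j(i)}$ is constant for every $\tau$.

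By the Riemann–Lebesgue lemma, all other terms vanish in the limit when integrated against $f$ and the background density. The remaining terms sum to $\prod_{\tau=1}^T(1+\Psi_\tau)$. This is the relative density under the kernel of $P^\infty$. ∎

**Step 3: diagonalization.** Fix disjoint balls $B^{(1)},B^{(2)},\dots\subset B$. Let $P_0$ have $\alpha_t=\beta_t=0$, and put $\delta_0=1$.

At stage $m$, apply Step 2 inside $B^{(m)}$, with background $P_{m-1}$ and the resonance of span $d_m$. Choose $\epsilon$ so that the sup norms and Lipschitz constants of the amplitudes $\psi_{i,t}$, summed over $i$, total at most $2^{-m-1}\min(\delta_0,\dots,\delta_{m-1})$.

The resulting law $P^\infty$ has Lipschitz $q$ and $\pi$, so it lies in $\mathcal M(0,0)$. Since the estimator is omnibus, there is $T_m>T_{m-1}$ with $P^\infty(\tilde k_{T_m}\ge k+d_m)>1-2^{-m}$. By Lemma 8, we can choose $\lambda$ so that $P_m=P^\lambda$ satisfies

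$$P_m(\tilde k_{T_m}\ge k+d_m)>1-2^{-m}.\tag{6}$$

Among processes (3) with memory at most $k$, the stationary law of $X_1^{T_m}$ is continuous in total variation as a function of $(\alpha,\beta)$ in sup norm. This is clear for finitely many steps from a fixed history, and uniform forgetting gives the stationary case. Choose $\delta_m>0$ so that (6) survives changes of $\alpha$ and $\beta$ of size at most $\delta_m$.

Let $P$ contain the perturbations of all stages. Its $q$ and $\pi$ are continuous, its order is $k$, and it satisfies (6) for every $m$. The cosines in $q$ are constant along $V^\perp$, and those in $\pi$ are constant along $W^\perp$. The Lipschitz constants of the amplitudes are summable. Hence $q$ is Lipschitz along $V^\perp$, $\pi$ is Lipschitz along $W^\perp$, and $P\in\mathcal M(V,W)$. ∎

### A.2 Proof of Theorem 3

The variable $[X_{t-l}^{t-1}]_l$ takes $J_l=2^{O(l^2)}$ values. Fix $m\ge1$. Suppose that $\zeta_{t,c}\in\mathbb H$ is $\mathcal F_t$-measurable, with $\|\zeta_{t,c}\|\le4$ and $\mathrm E[\zeta_{t,c}\mid\mathcal F_{t-m}]=0$, for $c$ in a set of size at most $J_l$. Terms at distance $m$ or more in time are orthogonal. Therefore

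$$\mathrm E\Big[\frac1{n_l}\sum_c\Big\|\sum_{t\in\mathcal T_l}\zeta_{t,c}\Big\|\Big]\le4J_l\sqrt{2m/n_l}=O(2^{-l}).\tag{7}$$

In particular, the quantity in brackets tends to zero almost surely.

Let $w\in\{k,\infty\}$. We show that $\hat{\mathcal E}_l^{(w\wedge l)}\to\mathcal E^{(w)}$ almost surely.

For fixed $j$, the predictor $\mathrm E[Y_t\mid[X_{t-(w\wedge j)}^{t-1}]_j]$ is admissible at every level $l\ge j$. The ergodic theorem, followed by martingale convergence as $j\to\infty$, gives $\limsup_l\hat{\mathcal E}_l^{(w\wedge l)}\le\mathcal E^{(w)}$.

For the lower bound, let $g_t=\mathrm E[Y_t\mid X_{t-w}^{t-1}]$ and $e_t=Y_t-g_t$. Let $\hat f_t$ be the fitted group mean, so that $\|\hat f_t\|\le1$. Then

$$\|Y_t-\hat f_t\|^2\ge\|e_t\|^2+2\langle e_t,g_t\rangle-2\langle e_t,\hat f_t\rangle.$$

The averages of the first two terms tend to $\mathcal E^{(w)}$ and $0$. Let $1_c(t)$ indicate that $[X_{t-(w\wedge l)}^{t-1}]_l=c$. It remains to prove that

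$$\frac1{n_l}\sum_c\Big\|\sum_{t\in\mathcal T_l}e_t1_c(t)\Big\|\to0.\tag{8}$$

For $w=\infty$, this is (7) with $m=1$.

For $w=k$, we use the argument of Györfi (1981). Let $dx$ denote Lebesgue measure on states times counting measure on actions. By (A2), $(X_{t-k}^{t-1},S_t)$ has a conditional density $p_t(x,s)$ given $\mathcal F_{t-k-1}$. Write $g_t=g(X_{t-k}^{t-1})$ and put

$$\Lambda_t(x)=\int\{\varphi(s)-g(x)\}\,p_t(x,s)\,ds.$$

Then $\mathrm E[e_t1_c(t)\mid\mathcal F_{t-k-1}]=\int_c\Lambda_t(x)\,dx$. By (7) with $m=k+1$, the left side of (8) is almost surely at most

$$o(1)+\Big\|\frac1{n_l}\sum_{t\in\mathcal T_l}\Lambda_t\Big\|_{L^1(dx;\mathbb H)}.$$

The sequence $\Lambda_t$ is stationary, ergodic, bounded and centered in the separable Banach space $L^1(dx;\mathbb H)$. Its averages tend to zero almost surely, by Birkhoff's theorem and approximation with simple functions. This proves (8).

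Thus $\hat\Gamma_l^{(k)}+1/l$ is a strictly positive sequence with limit $R^{(k)}$. Its infimum is zero exactly when $R^{(k)}=0$, and the remaining claims follow. ∎

### A.3 Proof of Theorem 4

We treat both types at once. In type I, put $d=0$, $k=k_0$ and $U=V$. In type II, put $k=\max(k_0,\kappa+d)$ and $U=V+z^dW$. By Theorem 3, it suffices to prove that $\Pi_T^{(k)}=O((\log T)^{-\gamma})$ almost surely for some $\gamma>0$. Below, the positive constants $C$ and $\gamma$ may depend on $P$, $V$ and $W$, and may change from line to line.

**Step 1: splitting the directions.** Define

$$U'=\sum_{j\ge1}z^jV+\sum_{j\ge1,\ j\ne d}z^jW.$$

Then $U\cap U'=\{0\}$. In type I this is the definition. In type II it follows from freeness, because $z^dU'\subset\sum_{j\ge1,\,j\ne d}z^jU$. Let $\mathcal H_m\cong\mathbb R^{pm}$ consist of the elements of $\mathcal H$ of degree less than $m$.

**Lemma 9.** *For all large $m$, $\ \mathcal H_m=(U^\perp\cap\mathcal H_m)+(U'^\perp\cap\mathcal H_m)$.*

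*Proof.* Let $\mathcal N=\sum_{j\ge0}z^j(V+W)$, a submodule of $\mathcal H=\mathbb R[z]^p$. By the Smith normal form, there are a module basis $e_1,\dots,e_p$ of $\mathcal H$ and nonzero polynomials $f_1,\dots,f_n$, with $n\le p$, such that the $f_ie_i$ generate $\mathcal N$.

If $z^m$ divides $\sum_ig_if_ie_i$, it divides every $g_if_i$. For $m>d+\max_i\deg f_i$, it follows that $z^{d+1}$ divides every $g_i$. We obtain the following case of the Artin–Rees lemma:

$$\mathcal N\cap z^m\mathcal H\subset z^{d+1}\mathcal N\subset U'.$$

A vector of $\mathcal H_m$ that is orthogonal to both summands in the statement is the truncation of some $u\in U$, and also of some $u'\in U'$. Then $u-u'\in\mathcal N\cap z^m\mathcal H\subset U'$. Hence $u\in U\cap U'$, so $u=0$. ∎

Fix such an $m>k$, and let $K=\max(k_0,\kappa)$. Write

$$s=(s_0,\dots,s_{m-1})=(S_0,\dots,S_{1-m}),\qquad a=(A_{-1},\dots,A_{1-m}),\qquad\xi=X_{1-m-K}^{-m}.$$

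Let $q_j$ and $\pi_j$ denote the transition density and the action probability at time $-j$, as functions of $(s,a,\xi)$. Given $\mathcal F_{-m}$, the density of $(s,a)$ is

$$q_0\prod_{j=1}^{m-1}q_j\pi_j=FG.$$

Here $G=q_0$ in type I, $G=q_0\pi_d$ in type II, and $F$ is the product of the other factors. Both are bounded and nonnegative. The function $G$ involves only lags $0,\dots,k$, and $F$ does not involve $s_0$.

By (A4), $q_j$ is regular in the directions orthogonal to $z^jV$, and $\pi_j$ in those orthogonal to $z^jW$. Regularity is preserved by products of bounded functions. So $G$ is regular along $U^\perp$, and $F$ is regular along $U'^\perp$. Expanding in a basis shows that (1) holds uniformly over the unit vectors of $U^\perp\cap\mathcal H_m$ for $G$, and over those of $U'^\perp\cap\mathcal H_m$ for $F$.

**Step 2: $F$ and $G$ decouple at some level.** Let $L$ be large, let $r\le L$ be a positive integer, and put $\nu=\lceil\log_2L\rceil$ and $Q_r=[-r,r)^{pm}$. Let $\mathsf E_l$ average a function of $s$ over dyadic cubes of side $2^{-l}$. All norms below include a sum over $a$.

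For $l=L,L+2\nu,\dots\le2L$, the increments $\mathsf E_{l+2\nu}G-\mathsf E_lG$ are orthogonal in $L^2(Q_{r+1})$. Their squared norms sum to at most $Cr^C$. By the Cauchy–Schwarz inequality, one of these levels satisfies

$$\|\mathsf E_{l+2\nu}G-\mathsf E_lG\|_{L^1(Q_{r+1})}\le Cr^C\sqrt{\nu/L}.\tag{9}$$

Fix this $l$. For a function $f(s,a)$, define the seminorm

$$|f|_*=\int\sum_a\sum_{D}\Big|\int_DFf\,ds\Big|\,d\xi.$$

Here $D$ runs over the dyadic cubes of side $2^{-l}$ in $Q_r$, and the states in $\xi$ range over $[-r,r)^p$. Clearly $|f|_*\le Cr^C\|f\|_{L^1(Q_r)}$. We claim that

$$|G-\mathsf E_lG|_*\le Cr^CL^{-\gamma}.\tag{10}$$

Let $\delta=2^{-l-\nu}$, and let $\mathsf Af(s)$ be the average of $f(s+y)$ over $y\in[0,\delta)^{pm}$. Decompose

$$G-\mathsf E_lG=(G-\mathsf AG)+\mathsf A(G-\mathsf E_{l+2\nu}G)+\mathsf A(\mathsf E_{l+2\nu}G-\mathsf E_lG)+(\mathsf A\mathsf E_lG-\mathsf E_lG).$$

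The second term is uniformly $O(2^{-\nu})$. Indeed, a box of side $\delta$ is a union of dyadic cubes of side $2^{-l-2\nu}$, apart from a fraction at most $2pm2^{-\nu}$ of its volume. The third term is controlled by (9). The fourth term is bounded, and vanishes outside a fraction $pm2^{-\nu}$ of each cube $D$.

For the first term, fix $y\in[0,\delta)^{pm}$. By Lemma 9, $y=h+h'$ with $h\in U^\perp\cap\mathcal H_m$, $h'\in U'^\perp\cap\mathcal H_m$ and $|h|,|h'|\le C\delta$. The regularity of $G$ gives

$$|G(\cdot+y)-G(\cdot+h')|_*\le Cr^CL^{-\gamma}.$$

The remaining translation can be moved onto $F$:

$$\int_DF(s)\{G(s+h')-G(s)\}\,ds=\int_D\{F(s)-F(s+h')\}G(s+h')\,ds+\Big(\int_{D+h'}-\int_D\Big)FG\,ds.$$

Take absolute values, sum over $D$ and $a$, and integrate over $\xi$. The first part contributes at most $Cr^CL^{-\gamma}$, by the regularity of $F$. The second contributes at most $Cr^C2^{-\nu}$, because $\mathrm{Leb}(D\triangle(D+h'))\le C2^{-\nu}\mathrm{Leb}(D)$. Averaging over $y$ bounds $|G-\mathsf AG|_*$ and proves (10).

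**Step 3: the quantized process is nearly of order $k$.** Let $\mathcal G_t=\mathcal F_{t-m}\vee\sigma([X_{t-m+1}^{t-1}]_l)$. Write $D=D_0\times D'$, where $D_0$ is the cube of $s_0$. Let $\varphi_{D_0}$ be the value of $\varphi$ at the center of $D_0$, and let $\bar G(D_0,D',a)$ be the value of $\mathsf E_lG$ on $D$. Define

$$g=\frac{\sum_{D_0}\varphi_{D_0}\bar G(D_0,D',a)}{\sum_{D_0}\bar G(D_0,D',a)},$$

where the sums run over $D_0\subset[-r,r)^p$. This involves only lags $1,\dots,k$. Set $g=0$ if the denominator vanishes, or if a state at one of these lags lies outside $[-r,r)^p$. Since $r\le l$, $g$ is a function of $[X_{-k}^{-1}]_l$, and $\|g\|\le1$.

Because $F$ does not involve $s_0$,

$$\sum_{D_0}(\varphi_{D_0}-g)\int_{D_0\times D'}F\,\mathsf E_lG\,ds=0.\tag{11}$$

Let $\Omega$ be the event that $S_0,\dots,S_{1-m-K}$ all lie in $[-r,r)^p$. Put $Z=(\varphi_{D_0}-g)1_\Omega$, where $D_0$ is the cube containing $S_0$. By (A2), the density of $\xi$ is at most $M^K$. Hence, using (11),

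$$\mathrm E\big\|\mathrm E[Z\mid\mathcal G_0]\big\|\le M^K\int\sum_a\sum_{D'}\Big\|\sum_{D_0}(\varphi_{D_0}-g)\int_{D_0\times D'}FG\,ds\Big\|\,d\xi\le2M^K|G-\mathsf E_lG|_*.$$

By (A1),

$$\mathrm E\|Y_0-g-Z\|\le\sqrt p\,2^{-l}+2\Pr(\Omega^c)\le C(2^{-L}+r^{-\epsilon_0}).$$

Now take $r=\lceil L^{\gamma'}\rceil$ with $\gamma'>0$ small enough. By (10), the bias $b_t=\mathrm E[Y_t\mid\mathcal G_t]-g([X_{t-k}^{t-1}]_l)$ satisfies

$$\mathrm E\|b_t\|^2\le2\,\mathrm E\|b_t\|\le CL^{-\gamma}.\tag{12}$$

**Step 4: the sample statistic.** Let $\|\cdot\|_n$ be the empirical $L^2$ norm on $\mathcal T_l$. Let $\mathsf P_w$ be the empirical projection onto functions of $[X_{t-w}^{t-1}]_l$. The projections are nested, so $\hat\Gamma_l^{(k)}=\|(\mathsf P_l-\mathsf P_k)Y\|_n^2$.

Write $Y_t=g([X_{t-k}^{t-1}]_l)+b_t+e_t$, where $e_t=Y_t-\mathrm E[Y_t\mid\mathcal G_t]$. The first term is annihilated by $\mathsf P_l-\mathsf P_k$. With $1_c(t)$ indicating that $[X_{t-l}^{t-1}]_l=c$, we get

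$$\hat\Gamma_l^{(k)}\le2\|b\|_n^2+2\|\mathsf P_le\|_n^2\le2\|b\|_n^2+\frac4{n_l}\sum_c\Big\|\sum_{t\in\mathcal T_l}e_t1_c(t)\Big\|.$$

The indicator $1_c(t)$ is $\mathcal G_t$-measurable and $\mathcal F_{t-m}\subset\mathcal G_t$, so (7) applies. Together with (12), it gives $\mathrm E\hat\Gamma_l^{(k)}\le CL^{-\gamma}$ at a deterministic level $l=l(L)\in[L,2L]$.

Let $L$ run over the powers of two. By Markov's inequality and the Borel–Cantelli lemma, $\hat\Gamma_{l(L)}^{(k)}\le L^{-\gamma/2}$ eventually, almost surely. The largest such $L$ with $2n_{2L}\le T$ is of order $(\log T)^{1/3}$. For this $L$, $\Pi_T^{(k)}\le L^{-\gamma/2}+1/L$, which is the required bound. ∎

### A.4 Proof of Theorem 6

Let $\mathcal K_j$ be the set of stationary laws, not necessarily ergodic, that satisfy (A2) with $M=j$ and have $\mathrm E|S_0|^{1/j}\le j$. Every $P\in\mathcal U$ lies in $\mathcal K_j$ for all large $j$. Assumption (A2) with $M=j$ is equivalent to

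$$P(\{S_0\in D\}\cap E)\le j\,\mathrm{Leb}(D)\,P(E)\tag{13}$$

for all dyadic cubes $D$ and all $E$ in a countable algebra of cylinder events generating $\mathcal F_{-1}$. We need two properties of $\mathcal K_j$.

First, every sequence in $\mathcal K_j$ has a subsequence along which the expectations of all bounded Borel functions of finitely many coordinates converge to those under a law in $\mathcal K_j$. Indeed, the laws of $X_1^T$ are tight and have densities bounded by $j^T$. Weak-$*$ compactness in $L^\infty$ and a diagonal argument give a stationary limit. Inequality (13) and the moment bound pass to this limit.

Second, almost every ergodic component of a law in $\mathcal K_j$ lies in $\mathcal U$. Invariant events belong to $\mathcal F_{-1}$ up to null sets, so the countably many inequalities (13) hold conditionally on the invariant $\sigma$-field. The conditional moment is almost surely finite.

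Now put

$$u_{T,k}(P)=P\big(\tilde k_T\le k,\ \Pi_T^{(k)}>1/j\big).$$

For $P\in\mathcal U$, this tends to zero as $T\to\infty$. If $k<k_0$, the reason is that $\tilde k_T$ is omnibus. If $k\ge k_0$, it is Theorem 3. By the second property and dominated convergence, $u_{T,k}(P)\to0$ for every $P\in\mathcal K_j$.

We claim that there is $T_j$ such that, for every $P\in\mathcal K_j$ and every $k\le j$, some $t\in[j,T_j]$ has $u_{t,k}(P)<2^{-j}$. Otherwise, for some $k\le j$, there would be laws $P_n\in\mathcal K_j$ with $u_{t,k}(P_n)\ge2^{-j}$ for all $t\in[j,n]$. By the first property, a limit law would have $u_{t,k}\ge2^{-j}$ for all $t\ge j$, which is impossible.

Take $T_j$ strictly increasing, and set $c_T=1/j$ for $T_j\le T<T_{j+1}$. Fix $P\in\mathcal U$. If $k_0=\infty$, Theorem 3 already gives $\hat k_T\to\infty$. Otherwise, for large $j$, choose $t_j\in[j,T_j]$ so that the event

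$$E_j=\{\tilde k_{t_j}\le k_0,\ \Pi_{t_j}^{(k_0)}>1/j\}$$

has probability less than $2^{-j}$. Since $\Pi_T^{(k_0)}$ is nonincreasing in $T$,

$$\bigcup_{T_j\le T<T_{j+1}}\{\hat k_T>k_0\}\subset E_j\cup\{\tilde k_{t_j}>k_0\}.$$

If $\tilde k_T$ is consistent at $P$, the probability of the right side tends to zero. If it is strongly consistent, the right side almost surely occurs for only finitely many $j$. Theorem 3 excludes underestimation in both cases. ∎
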